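# Smooth Lipschitz Approximation and Whitney Extension in Three Classes of Asplund Spaces

Claude

*Autonomous unpublished manuscript*

We prove that on an Asplund space of density at most $\aleph_1$ every 1-Lipschitz real function is a uniform limit of $(3+\varepsilon)$-Lipschitz functions of class $C^1$, and that Whitney's $C^1$ extension theorem holds for real functions on arbitrary closed sets. No smooth norm or bump function is assumed. We obtain the same conclusions, with the constant $1+\varepsilon$ and in any density, for subspaces of $C(T)$ with $T$ scattered compact and for Asplund spaces with a norming Markushevich basis, in particular for reflexive spaces. The proofs use Baire regularizations and do not require any infimum to be attained.

A mollifier smooths a Lipschitz function on $\mathbb R^n$ at no cost in its Lipschitz constant. On an infinite dimensional Banach space $X$ the usual substitute is an infimal convolution, such as the Baire regularization
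$$x\mapsto \inf_y\,\bigl(f(y)+r^{-1}\|x-y\|\bigr).$$
Penot [18] related the differentiability of such regularizations of nonconvex functions to the attainment of the infimum. In reflexive spaces with suitable norms he obtained attainment on a dense set. Differentiability everywhere cannot be expected, as the distance to a two-point subset of the plane shows.

Here we ask on which spaces the effect of a mollifier can nevertheless be obtained. We consider two properties.

**(L$_C$)** For every 1-Lipschitz $f:X\to\mathbb R$ and every $\varepsilon>0$ there is $g\in C^1(X)$ with $|g-f|\le\varepsilon$ and $\|g'\|\le C+\varepsilon$ on $X$.

**(W)** For every Whitney field $(A,\varphi,G)$ there is $g\in C^1(X)$ with $g=\varphi$ and $g'=G$ on $A$.

A *Whitney field* consists of a closed set $A\subset X$, a function $\varphi:A\to\mathbb R$ and a norm continuous map $G:A\to X^*$ such that, for all $a\in A$ and $\delta>0$, the function $\varphi-G(a)$ is $\delta$-Lipschitz on a neighborhood of $a$ in $A$. This condition is necessary for the existence of $g$. In $\mathbb R^n$ its sufficiency is Whitney's theorem [21].

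Either property yields a $C^1$ bump function, and so forces $X$ to be an Asplund space [3, Chapter II]. We prove the converse in three cases.

1. Every Asplund space of density at most $\aleph_1$ has (L$_3$) and (W) (Theorem 3.6). This is our main result.
2. Every closed subspace of $C(T)$, with $T$ scattered compact, has (L$_1$) and (W) (Theorem 4.3).
3. Every Asplund space with a norming Markushevich basis has (L$_1$) and (W). Moreover, $g'$ can be kept within $\varepsilon$ of any weak\* compact convex set whose support function bounds the increments of $f$ (Theorem 4.4).

We do not settle the case of an arbitrary Asplund space of density greater than $\aleph_1$.

Property (L$_1$) for Hilbert spaces goes back to Lasry and Lions [14]; see [2] for related formulas in superreflexive spaces. After work of Moulis [15] and Fry [5], Hájek and Johanis [9] obtained (L$_C$), for some $C$, in spaces with separable dual and in spaces having a bi-Lipschitz embedding into $c_0(\Gamma)$ with smooth coordinates. That method does not reach $C[0,\omega_1]$, which has no uniform embedding into any $c_0(\Gamma)$ [17]. The case of weakly compactly generated spaces with a smooth Lipschitz bump was announced in [6] (see also [7]), but the proof in [6] has a gap and [12] records the question as open. Extension theorems are deduced from Lipschitz approximation in [1, 12, 13].

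These works start from a smooth norm or bump function. An Asplund space $C(T)$ may have no equivalent Gâteaux differentiable norm [11], and the existence of a $C^1$ bump on every Asplund space is listed as an unsolved problem in [8]. We therefore construct smoothness from scratch. Section 2 shows that it suffices to approximate 1-Lipschitz functions by functions which are locally the sum of a linear form of controlled norm and a $\theta$-Lipschitz function, for one fixed $\theta<1$. In Section 3 we reach $\theta=1/2$ by averaging the upper and lower Baire extensions from separable subspaces. Section 4 treats the other two classes by modifying the kernel of the Baire regularization.

## 1. PRELIMINARIES

Throughout, $X$ is a real Banach space, $B^*$ is the closed unit ball of $X^*$, functions are real valued, and derivatives are Fréchet derivatives. For subsets of $X^*$, the words open, closed, compact and scattered refer to the weak\* topology, while diameters refer to the norm.

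For a nonempty bounded set $K\subset X^*$ put $\sigma_K(x)=\sup_{p\in K}p(x)$. A function $f$ on a nonempty set $S\subset X$ is *$K$-Lipschitz* if
$$f(x)-f(y)\le\sigma_K(x-y)\qquad(x,y\in S).$$
For $K=rB^*$ this means that $f$ is $r$-Lipschitz. Suprema and infima of $K$-Lipschitz functions are $K$-Lipschitz when they are finite. In particular, the *Baire extension*
$$x\mapsto\inf_{y\in S}\bigl(f(y)+\sigma_K(x-y)\bigr)$$
is $K$-Lipschitz on $X$ and equals $f$ on $S$.

Let $\operatorname{lip}(g,x)$ be the infimum of the Lipschitz constants of $g$ on neighborhoods of $x$. It is a seminorm on locally Lipschitz functions, and
$$\operatorname{lip}(gh,x)\le |g(x)|\operatorname{lip}(h,x)+|h(x)|\operatorname{lip}(g,x).$$
If $\operatorname{lip}(g,x)\le r$ for all $x\in X$, then $g$ is $r$-Lipschitz, by compactness of segments. Put
$$\operatorname{osc}(g,x)=\inf_{p\in X^*}\operatorname{lip}(g-p,x).$$

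If $\operatorname{osc}(g,x)=0$ for all $x$, then $g$ is of class $C^1$. Indeed, a minimizing sequence $(p_n)$ is Cauchy, since $\|p_n-p_m\|=\operatorname{lip}(p_n-p_m,x)$. Its limit $p$ satisfies $\operatorname{lip}(g-p,x)=0$. This gives both $g'(x)=p$ and the continuity of $g'$ at $x$.

The partitions of unity we use are only Lipschitz. The construction is that of Stone [19]. Choosing the local errors after the partition is a familiar device [9, 12, 15].

**LEMMA 1.1.** *Every open cover of $X$ has a subordinate locally finite partition of unity $(\psi_j)$, consisting of Lipschitz functions, and numbers $c_j\in(0,1]$ with the following property. Let $f$ be a function on $X$, let $\delta>0$, and let $g_j$ be locally Lipschitz functions with $|g_j-f|\le c_j\delta$ on $\operatorname{supp}\psi_j$. Then $g=\sum_j\psi_jg_j$ satisfies*
$$|g(x)-f(x)|\le\delta,\qquad \operatorname{lip}\Bigl(g-\sum_j\psi_j(x)g_j,\ x\Bigr)\le\delta\qquad(x\in X).\tag{1}$$

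*Proof.* Well-order the cover $(O_i)$. For $n\ge1$ set
$$A_{n,i}=\{x: B(x,5\cdot2^{-n})\subset O_i\}\setminus\bigcup_{i'<i}O_{i'}.$$
These sets cover $X$, and for fixed $n$ their mutual distances are at least $5\cdot 2^{-n}$. Let
$$\zeta_{n,i}=\min\bigl(1,(2-2^nd(\cdot,A_{n,i}))^+\bigr),$$
with $\zeta_{n,i}=0$ if $A_{n,i}$ is empty. The support of $\zeta_{n,i}$ lies in $O_i$, and for fixed $n$ these supports are $2^{-n}$-separated. Thus $\zeta_n=\sum_i\zeta_{n,i}=\sup_i\zeta_{n,i}$ is $2^n$-Lipschitz. Put
$$\psi_{n,i}=\zeta_{n,i}\prod_{m<n}(1-\zeta_m),\qquad c_{n,i}=2^{-2n-1}.$$
Each point has a neighborhood on which some $\zeta_m$ equals 1. Hence the $\psi_{n,i}$ form a locally finite partition of unity. Moreover $\psi_{n,i}$ is $2^{n+1}$-Lipschitz.

The first inequality in (1) is clear. Fix $x$ and let $J=\{j:x\in\operatorname{supp}\psi_j\}$. This set contains at most one pair $(n,i)$ for each $n$. Near $x$,
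$$g-\sum_j\psi_j(x)g_j=\sum_{j\in J}(\psi_j-\psi_j(x))(g_j-f(x)).$$
By the product rule, $\operatorname{lip}(\cdot,x)$ of the right side is at most $\sum_{n\ge1}2^{n+1}2^{-2n-1}\delta=\delta$. ∎

**DEFINITION 1.2.** Let $W\subset X^*$ be nonempty, bounded and convex, and let $\theta\ge0$. A function $f$ on $X$ belongs to $\mathcal A(W,\theta)$ if for every $\delta>0$ there is a function $g$ such that $|g-f|\le\delta$ on $X$ and, for each $x\in X$, some $p\in W$ satisfies $\operatorname{lip}(g-p,x)\le\theta+\delta$.

The following facts are immediate. The class $\mathcal A(W,\theta)$ is stable under uniform limits, translations and addition of constants. It contains $p+h$ whenever $p\in W$ and $h$ is $\theta$-Lipschitz. It equals $\bigcap_{\theta'>\theta}\mathcal A(W,\theta')$. Finally,
$$t\mathcal A(W,\theta)\subset\mathcal A(tW,|t|\theta),\qquad \mathcal A(W+rB^*,\theta)\subset\mathcal A(W,\theta+r),$$
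$$\mathcal A(W_1,\theta_1)+\mathcal A(W_2,\theta_2)\subset\mathcal A(W_1+W_2,\theta_1+\theta_2).$$

**LEMMA 1.3.** *Let $\mathcal A=\mathcal A(W,\theta)$.*

(a) *The maximum and the minimum of two members of $\mathcal A$ belong to $\mathcal A$.*

(b) *If $X$ is covered by open sets on each of which $f$ is a uniform limit of members of $\mathcal A$, then $f\in\mathcal A$.*

(c) *If $F\subset W$ is finite and nonempty, every $(F+\theta B^*)$-Lipschitz function on $X$ belongs to $\mathcal A$.*

*Proof.* (a) The $C^1$ function $M(s,t)=\frac12\bigl(s+t+\sqrt{(s-t)^2+\delta^2}\bigr)$ is within $\delta$ of $\max(s,t)$. Its partial derivatives are nonnegative and have sum 1. Let $g_1,g_2$ be approximants as in Definition 1.2, and let $(t_1,t_2)$ be the gradient of $M$ at $(g_1(x),g_2(x))$. Then
$$\operatorname{lip}\bigl(M(g_1,g_2)-t_1g_1-t_2g_2,\ x\bigr)=0.$$
Since $W$ is convex, $M(g_1,g_2)$ is a suitable approximant of the maximum. For the minimum, change the sign of the square root.

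(b) Apply Lemma 1.1 to the cover. Choose $g_j$ within $c_j\delta$ of $f$ on $\operatorname{supp}\psi_j$, such that for each $x$ there is $p_j\in W$ with $\operatorname{lip}(g_j-p_j,x)\le\theta+\delta$. By (1), the element $p=\sum_j\psi_j(x)p_j$ of $W$ satisfies $\operatorname{lip}(g-p,x)\le\theta+2\delta$.

(c) Let $f$ be such a function, $S$ an open ball and $\varepsilon>0$. Split $S$ into finitely many nonempty sets $S_k$ on which every $p\in F$ varies by at most $\varepsilon$. Choose $y_k\in S_k$ and put $h_k(x)=\inf_{y\in S_k}(f(y)+\theta\|x-y\|)$. For $x\in S$,
$$f(x)=\inf_{y\in S}\bigl(f(y)+\sigma_F(x-y)+\theta\|x-y\|\bigr).$$
This is within $\varepsilon$ of $\min_k\max_{p\in F}\,(p(x-y_k)+h_k(x))$, a function which belongs to $\mathcal A$ by (a). Now apply (b). ∎

We refer to (b) as *locality*.

## 2. CONSEQUENCES OF A PARTIAL REGULARIZATION

In this section we deduce (L$_C$) and (W) from the hypothesis
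$$\text{every 1-Lipschitz function on }X\text{ belongs to }\mathcal A(CB^*,0).\tag{H$_C$}$$
We first show that a fixed gain in $\theta$ is enough to obtain it.

**LEMMA 2.1.** *Suppose every 1-Lipschitz function belongs to $\mathcal A(aB^*,\theta)$, where $a>0$ and $\theta<1$. Then* (H$_C$) *holds with $C=a/(1-\theta)$.*

*Proof.* Let $f\in\mathcal A(bB^*,t)$, and take $g$ as in Definition 1.2. Locally $g=p+h$, where $\|p\|\le b$ and $h$ is $(t+2\delta)$-Lipschitz. By Baire extension we may suppose that $h$ is defined on $X$. The assumption and locality give
$$g\in\mathcal A\bigl((b+a(t+2\delta))B^*,\ \theta(t+2\delta)\bigr)\subset\mathcal A\bigl((b+at)B^*,\ \theta t+2(a+1)\delta\bigr).$$
Since $|g-f|\le\delta$ and $\delta$ is arbitrary, $f\in\mathcal A((b+at)B^*,\theta t)$. Starting from $b=0$ and $t=1$, we find that every 1-Lipschitz function belongs to $\mathcal A(CB^*,\theta^n)$ for all $n$. ∎

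Fix a Whitney field $(A,\varphi,G)$, where $A$ may be empty. Put
$$\omega(g,x)=\begin{cases}\operatorname{lip}(g-G(x),x),&x\in A,\\ \operatorname{osc}(g,x),&x\notin A.\end{cases}$$
This quantity is convex in $g$, and $\omega(g+h,x)\le\omega(g,x)+\operatorname{lip}(h,x)$.

**LEMMA 2.2.** *Assume* (H$_C$). *Let $g$ be locally Lipschitz on $X$ with $g=\varphi$ on $A$, and let $\delta>0$. There is a locally Lipschitz function $\tilde g$ such that*
$$\tilde g=\varphi\ \text{ on }A,\qquad|\tilde g-g|\le\delta,\qquad\omega(\tilde g,\cdot)<\delta/2.$$
*If $\omega(g,\cdot)<\delta$ on $X$, one can also require that $\tilde g-g$ be $(2C+3)\delta$-Lipschitz.*

*Proof.* Let $\delta'=\delta/8$. For each $z\in X$ choose an open neighborhood $O$ and $p\in X^*$ as follows.

- If $z\notin A$, then $O\cap A=\varnothing$.
- If $z\in A$, then $p=G(z)$, the function $\varphi-p$ is $\delta'$-Lipschitz on $A\cap O$, and $\|G-p\|\le\delta'$ on $A\cap O$.
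- The function $g-p$ is Lipschitz on $O$, with constant $\delta$ under the additional assumption.

Let $h$ be the Baire extension of $(g-p)|_O$. Let $b$ be the $\delta'$-Lipschitz Baire extension of $(\varphi-p)|_{A\cap O}$, with $b=0$ if this set is empty. Then $e=h-b$ vanishes on $A\cap O$ and is $\ell$-Lipschitz for some $\ell>0$. Under the additional assumption we take $\ell=2\delta$.

Given $\tau>0$, hypothesis (H$_C$) provides $\tilde e$ such that $|\tilde e-e|\le\tau$ and, for each $x$, some $q\in C\ell B^*$ satisfies $\operatorname{lip}(\tilde e-q,x)\le\delta'$. Choose $\chi\in C^1(\mathbb R)$ with $0\le\chi'\le1$, $\chi=0$ on $[-2\tau,2\tau]$ and $|\chi(t)-t|\le3\tau$. Then
$$\operatorname{lip}\bigl(\chi\circ\tilde e-\chi'(\tilde e(x))q,\ x\bigr)\le\delta'.$$

Put $g_O=p+b+\chi\circ\tilde e$. Near each point of $A\cap O$ this function equals $p+b$, and in particular $g_O=\varphi$ on $A\cap O$. It follows that for all $x\in O$,
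$$|g_O(x)-g(x)|\le4\tau,\qquad\omega(g_O,x)\le2\delta',\qquad\operatorname{lip}(g_O-g,x)\le(C+1)\ell+\delta'.$$

The sets $O$ do not depend on $\tau$. Apply Lemma 1.1 to this cover and, for each index $j$, use such a function $g_O$ with $\operatorname{supp}\psi_j\subset O$ and $4\tau=c_j\delta'$. The resulting function $\tilde g$ equals $\varphi$ on $A$. By (1), $|\tilde g-g|\le\delta'$ and $\omega(\tilde g,\cdot)\le3\delta'$. Under the additional assumption, $\operatorname{lip}(\tilde g-g,\cdot)\le2(C+1)\delta+2\delta'$. ∎

**PROPOSITION 2.3.** *Assume* (H$_C$). *Then for every $f\in\mathcal A(W,0)$ and $\varepsilon>0$ there is $g\in C^1(X)$ with $|g-f|\le\varepsilon$ and $g'(X)\subset W+\varepsilon B^*$. Moreover, $X$ has* (L$_C$) *and* (W).

*Proof.* Let $M=2C+3$. Suppose $g_0$ is locally Lipschitz, equals $\varphi$ on $A$, and satisfies $\omega(g_0,\cdot)<\delta_0$. Put $\delta_k=2^{-k}\delta_0$. Lemma 2.2 gives functions $g_k$, equal to $\varphi$ on $A$, such that $\omega(g_k,\cdot)<\delta_k$ and $g_{k+1}-g_k$ is bounded by $\delta_k$ and $M\delta_k$-Lipschitz. They converge uniformly to a function $g$, and $g-g_k$ is bounded by $2\delta_k$ and $2M\delta_k$-Lipschitz. Hence $\omega(g,\cdot)=0$. Thus $g$ is of class $C^1$, with $g=\varphi$ and $g'=G$ on $A$.

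For the first assertion take $A=\varnothing$, and let $g_0$ be given by Definition 1.2 with $\delta=\delta_0/2$. Then $|g-f|\le3\delta_0$ and $g'(X)\subset W+(2M+1)\delta_0B^*$, so it suffices to take $\delta_0$ small. The case $W=CB^*$ gives (L$_C$).

For (W), note that $\varphi$ is locally Lipschitz on $A$. Gluing local Baire extensions by the partition of Lemma 1.1 gives a locally Lipschitz extension of $\varphi$ to $X$. One application of Lemma 2.2 turns it into a suitable $g_0$. ∎

## 3. SPACES OF DENSITY AT MOST $\aleph_1$

We begin with two further stability properties of a class $\mathcal A=\mathcal A(W,\theta)$. A family of functions $(g_\alpha)$ indexed by an initial segment of the ordinals is called *continuous* if its members have a common Lipschitz constant and $\alpha\mapsto g_\alpha(x)$ is continuous in the order topology for each $x$.

The next lemma and Lemma 3.4 obtain a local simplification by giving limit points a small advantage. This idea comes from the renorming of spaces $C(T)$; see [8].

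**LEMMA 3.1.** *If $(g_\alpha)_{\alpha\le\gamma}$ is a continuous family in $\mathcal A$, its infimum and its supremum belong to $\mathcal A$.*

*Proof.* We show by induction on $\gamma$ that $m_\gamma=\inf_{\alpha\le\gamma}g_\alpha$ belongs to $\mathcal A$. The case $\gamma=0$ is trivial, and successor steps follow from Lemma 1.3(a).

Let $\gamma$ be a limit ordinal and $\varepsilon>0$. The function $h=\min(m_\gamma,g_\gamma-\varepsilon)$ is within $\varepsilon$ of $m_\gamma$. Given $z\in X$, there are $\beta<\gamma$ and a neighborhood of $z$ on which $g_\alpha\ge g_\gamma-\varepsilon$ for all $\alpha\in(\beta,\gamma]$. There $h=\min(m_\beta,g_\gamma-\varepsilon)$. Locality gives $h\in\mathcal A$, and hence $m_\gamma\in\mathcal A$. Suprema are treated symmetrically. ∎

For sequences, the following argument is in the spirit of Tong's insertion theorem [20].

**LEMMA 3.2.** *Let $(U_\alpha)_{\alpha<\lambda}$ and $(V_\alpha)_{\alpha<\lambda}$ be continuous families in $\mathcal A$. Suppose that $V_\alpha\le f\le U_\alpha$ for all $\alpha$, and that $\inf_\alpha(U_\alpha-V_\alpha)=0$ pointwise. Then $f\in\mathcal A$.*

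*Proof.* Given $\varepsilon>0$, put
$$\bar V_\alpha=\sup_{\beta\le\alpha}V_\beta,\qquad g_\alpha=\max(U_\alpha-\varepsilon,\bar V_\alpha),\qquad g=\inf_{\alpha<\lambda}g_\alpha.$$
The families $(\bar V_\alpha)$ and $(g_\alpha)$ are continuous, and they lie in $\mathcal A$ by Lemma 3.1. Clearly $g\ge f-\varepsilon$.

The open sets $O_\gamma=\{U_\gamma-V_\gamma<\varepsilon\}$ cover $X$. On $O_\gamma$ we have $g_\gamma=\bar V_\gamma\le f$, and $g_\alpha\ge\bar V_\alpha\ge g_\gamma$ for $\alpha\ge\gamma$. Thus $g\le f$, and $g=\inf_{\alpha\le\gamma}g_\alpha$ on $O_\gamma$. Lemma 3.1 and locality give $g\in\mathcal A$. Since $\varepsilon$ is arbitrary, $f\in\mathcal A$. ∎

We use the Asplund property through the theorem of Namioka and Phelps [16]: *$X$ is an Asplund space if and only if every nonempty bounded subset of $X^*$ has nonempty relatively open subsets of arbitrarily small diameter.* It gives access to the following induction principle.

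**LEMMA 3.3.** *Let $K_0\subset X^*$ be compact and let $\eta\ge0$. Suppose every nonempty closed subset of $K_0$ has a nonempty relatively open subset of diameter at most $\eta$. Let $\mathcal N$ be a family of compact subsets of $K_0$ which contains $\varnothing$ and is stable under finite unions and passage to compact subsets. Assume also:*

(∗) *a compact set $K\subset K_0$ belongs to $\mathcal N$ whenever it has a nonempty closed subset $H$ of diameter at most $\eta$ such that all compact subsets of $K\setminus H$ belong to $\mathcal N$.*

*Then $K_0\in\mathcal N$.*

*Proof.* Let $O$ be the union of the relatively open subsets of $K_0$ whose closures belong to $\mathcal N$. Every compact subset of $O$ belongs to $\mathcal N$.

Suppose $Z=K_0\setminus O$ is nonempty. By the hypothesis on $K_0$ and regularity, there is a relatively open set $V\subset K_0$ meeting $Z$ such that $H=\overline V\cap Z$ has diameter at most $\eta$. Since $\overline V\setminus H\subset O$, condition (∗) gives $\overline V\in\mathcal N$. Then $V\subset O$, a contradiction. ∎

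**LEMMA 3.4.** *If $X$ is an Asplund space and $K\subset B^*$ is nonempty and compact, then $\sigma_K\in\mathcal A(B^*,0)$.*

*Proof.* Fix $\eta>0$ and put $\mathcal A=\mathcal A(B^*,\eta)$. Let $\mathcal N$ consist of the compact subsets of $B^*$ all of whose nonempty compact subsets have their support functions in $\mathcal A$. By Lemmas 1.3(a) and 3.3, it suffices to check (∗).

Let $K$ and $H$ be as in (∗), and let $K'\subset K$ be nonempty and compact. We may assume that $H'=K'\cap H$ contains a point $p_0$. Then $\sigma_{H'}-p_0$ is $\eta$-Lipschitz, so $\sigma_{H'}\in\mathcal A$. For $\varepsilon>0$, the function
$$h=\max(\sigma_{K'},\sigma_{H'}+\varepsilon)$$
is within $\varepsilon$ of $\sigma_{K'}$. Given $z\in X$, the compact set
$$K''=\{p\in K':p(z)\ge\sigma_{H'}(z)+\varepsilon/2\}$$
misses $H$, so it belongs to $\mathcal N$. If $\|x-z\|<\varepsilon/4$ and $p\in K'\setminus K''$, then $p(x)\le\sigma_{H'}(x)+\varepsilon$. Hence near $z$ we have $h=\max(\sigma_{K''},\sigma_{H'}+\varepsilon)$, the first term being omitted if $K''$ is empty. Locality gives $h\in\mathcal A$, and so $\sigma_{K'}\in\mathcal A$. ∎

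The lemma applies to the norm. It also applies to the distance $d_Y$ to a closed subspace $Y$, since $d_Y=\sigma_{B^*\cap Y^\perp}$.

For a 1-Lipschitz function $f$ on $X$, consider the upper and lower Baire extensions of $f|_Y$:
$$u_Y(x)=\inf_{y\in Y}\bigl(f(y)+\|x-y\|\bigr),\qquad l_Y(x)=\sup_{y\in Y}\bigl(f(y)-\|x-y\|\bigr).$$
They are 1-Lipschitz and satisfy
$$f-2d_Y\le l_Y\le f\le u_Y\le f+2d_Y.\tag{2}$$
When $Y$ is separable, each of them can be approached from one side by a sequence in $\mathcal A(B^*,0)$. Their sum can therefore be approached from both sides with only one term left unregularized. This is the source of the gain.

**LEMMA 3.5.** *If $X$ is an Asplund space and $Y$ is a separable closed subspace, then $\frac12(u_Y+l_Y)\in\mathcal A(\frac12B^*,\frac12)$.*

*Proof.* Let $(y_k)$ be dense in $Y$, and put
$$u_n=\min_{k\le n}\bigl(f(y_k)+\|\cdot-y_k\|\bigr),\qquad l_n=\max_{k\le n}\bigl(f(y_k)-\|\cdot-y_k\|\bigr).$$
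These functions belong to $\mathcal A(B^*,0)$ by Lemmas 3.4 and 1.3(a). Since $u_Y$ and $l_Y$ are 1-Lipschitz, the outer terms in
$$u_Y+l_n\le u_Y+l_Y\le u_n+l_Y$$
belong to $\mathcal A(B^*,1)$. They are 2-Lipschitz and converge pointwise to the middle term. Lemma 3.2, applied to these sequences, gives $u_Y+l_Y\in\mathcal A(B^*,1)$. ∎

**THEOREM 3.6.** *Every Asplund space of density at most $\aleph_1$ has properties* (L$_3$) *and* (W).

*Proof.* Let $(x_\xi)_{\xi<\omega_1}$ be dense in $X$. For $\alpha<\omega_1$, let $Y_\alpha$ be the closed linear span of $\{x_\xi:\xi<\alpha\}$. These subspaces are separable. For a limit ordinal $\alpha$, the union of the earlier subspaces is dense in $Y_\alpha$.

Given a 1-Lipschitz function $f$, put
$$v_\alpha=\tfrac12(u_{Y_\alpha}+l_{Y_\alpha}),\qquad U_\alpha=v_\alpha+d_{Y_\alpha},\qquad V_\alpha=v_\alpha-d_{Y_\alpha}.$$
The density property at limit ordinals shows that these families are continuous. By Lemmas 3.4 and 3.5, $U_\alpha$ and $V_\alpha$ belong to $\mathcal A(\frac32B^*,\frac12)$. By (2), $V_\alpha\le f\le U_\alpha$. Finally, $\inf_\alpha(U_\alpha-V_\alpha)=2\inf_\alpha d_{Y_\alpha}=0$.

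Lemma 3.2 gives $f\in\mathcal A(\frac32B^*,\frac12)$. Lemma 2.1 then gives (H$_3$), and Proposition 2.3 applies. ∎

Under the continuum hypothesis the theorem covers all Asplund spaces of density at most the continuum. The density restriction serves only to make the subspaces $Y_\alpha$ separable, as Lemma 3.5 requires. We do not know whether it can be removed, or whether the constant 3 can be lowered.

## 4. TWO CLASSES OF SPACES OF ARBITRARY DENSITY

A *norming Markushevich basis* of $X$ is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ such that the $e_\gamma$ span a dense subspace and, for some $\mu\ge1$,
$$\|x\|\le\mu\sup\{p(x):p\in B^*\cap\operatorname{span}(e_\gamma^*)\}\qquad(x\in X).$$
Every weakly compactly generated Asplund space has one, since it has a shrinking Markushevich basis [10, Chapter 6]. This includes all reflexive spaces.

We use the basis only through the following metric analogue of the Freese–Nation property of lattices [4].

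**LEMMA 4.1.** *Suppose $X$ has a norming Markushevich basis. There are a dense set $D\subset X$, finite sets $N(x)\subset X$ for $x\in D$, and a constant $c$ such that, for all $x,y\in D$, some $w\in N(x)\cap N(y)$ satisfies*
$$\|x-w\|+\|w-y\|\le c\|x-y\|.$$

*Proof.* Let $D$ be the rational span of the $e_\gamma$. Write $w\preceq y$ if $w$ is obtained from $y$ by replacing some coordinates by zero. Let $(Q_n)$ be an increasing sequence of finite sets containing 0 whose union is $\mathbb Q$. Let $D_n$ consist of the elements of $D$ with at most $n$ nonzero coordinates, all in $Q_n$. As a closed subset of the product $Q_n^\Gamma$, the set $D_n$ is compact.

Fix $x\in D$, and let $n(x)$ be the least $n$ with $x\in D_n$. For $w\in D_{n(x)}$ choose $p_w\in B^*\cap\operatorname{span}(e_\gamma^*)$ with $\|x-w\|\le2\mu\,p_w(x-w)$. Let $V_w$ be the set of $y\in D_{n(x)}$ which have the same coordinates as $w$ on the finite supports of $w$ and $p_w$. It is a neighborhood of $w$ in $D_{n(x)}$. For $y\in V_w$ we have $w\preceq y$ and $p_w(y)=p_w(w)$, so
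$$\|x-w\|\le2\mu\|x-y\|.$$
Finitely many sets $V_w$ cover $D_{n(x)}$. Let $N(x)$ consist of the corresponding points $w$ and of all $w\preceq x$.

Given $x,y\in D$, we may assume $n(y)\le n(x)$. Then $y$ lies in one of the sets $V_w$ chosen for $x$. This $w$ belongs to $N(x)\cap N(y)$ and satisfies the inequality with $c=4\mu+1$. ∎

In the next proof we write $f$ as its own Baire regularization and truncate the linear forms which make up the kernel. In the scattered case the truncation is related to the one in [8, Proposition 1].

**PROPOSITION 4.2.** *Let $K_0\subset X^*$ be nonempty and compact, with convex hull $W$. Suppose that either*

(a) *$K_0$ is scattered, or*

(b) *$X$ is an Asplund space with a norming Markushevich basis.*

*Then every $K_0$-Lipschitz function on $X$ belongs to $\mathcal A(W,0)$.*

*Proof.* In case (a) put $\eta=r=0$. In case (b) take any $\eta>0$ and put $r=2c\eta$, with $c$ as in Lemma 4.1. It suffices to prove membership in $\mathcal A=\mathcal A(W,r)$.

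For $L\subset K_0$ and a finite nonempty set $F\subset K_0$, write $L_F=L\cup(F+rB^*)$. Call $L$ *admissible* if, for every such $F$, all $L_F$-Lipschitz functions on $X$ belong to $\mathcal A$. The empty set is admissible by Lemma 1.3(c).

Let $\mathcal N$ consist of the compact sets $K\subset K_0$ such that $L\cup K$ is admissible whenever $L$ is. This family contains $\varnothing$ and is stable under finite unions and passage to compact subsets. If it satisfies (∗), Lemma 3.3 gives $K_0\in\mathcal N$. Then $K_0$ is admissible, which proves the proposition.

So let $K$ and $H$ be as in (∗). Fix $p_0\in H$ and $\varepsilon>0$. We first construct functions $b_p$, for $p\in K$, such that $b_p-p_0$ is $r$-Lipschitz and the following holds: for every $z\in X$ there is an open set $U\supset H$ with
$$|b_p(z)-p(z)|\le\varepsilon/2\qquad(p\in K\cap U).\tag{3}$$

In case (a) we have $H=\{p_0\}$, and we take $b_p=p_0$.

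In case (b), for $x\in D$ let
$$U_x=\{p\in X^*:|(p-p_0)(x-w)|<2\eta\|x-w\|\ \text{ for all }w\in N(x)\setminus\{x\}\}.$$
This is an open set containing $H$. By Lemma 4.1, $p-p_0$ is $r$-Lipschitz on the set $\{x\in D:p\in U_x\}$. Let $b_p-p_0$ be its Baire extension from this set, or zero if the set is empty. Then $b_p-p$ is $(r+\operatorname{diam}K)$-Lipschitz, and it vanishes at $x$ whenever $p\in U_x$. Hence (3) holds with $U=U_x$, for $x\in D$ close enough to $z$.

Now let $L$ be admissible and let $f$ be $(L\cup K)_F$-Lipschitz. Enlarging $F$, we may assume $p_0\in F$. Put
$$\rho_p=\max\bigl(p-\varepsilon,\min(b_p,p+\varepsilon)\bigr),$$
$$\tilde f(x)=\inf_{y\in X}\Bigl(f(y)+\max\Bigl\{\sigma_{L_F}(x-y),\ \sup_{p\in K}\bigl(\rho_p(x)-p(y)\bigr)\Bigr\}\Bigr).$$
With $p$ in place of $\rho_p$, this formula gives $f$ itself. Therefore $|\tilde f-f|\le\varepsilon$.

Fix $z\in X$ and take $U$ as in (3). The functions $b_p-p$ have a common Lipschitz constant. Hence there is a ball $S$ around $z$ on which $\rho_p=b_p$ for all $p\in K\cap U$, and these functions are $(p_0+rB^*)$-Lipschitz on $S$. For $p\in K\setminus U$, the function $\rho_p$ is $(\{p\}\cup(p_0+rB^*))$-Lipschitz. It follows that $\tilde f$ is $(L\cup(K\setminus U))_F$-Lipschitz on $S$.

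The set $K\setminus U$ is a compact subset of $K\setminus H$, so $L\cup(K\setminus U)$ is admissible. Thus the Baire extension of $\tilde f|_S$ belongs to $\mathcal A$. Locality gives $\tilde f\in\mathcal A$, and since $\varepsilon$ is arbitrary, $f\in\mathcal A$. This proves (∗). ∎

**THEOREM 4.3.** *Let $T$ be a scattered compact space. Every closed subspace $X$ of $C(T)$, with the supremum norm, has properties* (L$_1$) *and* (W).

*Proof.* The set $K_0=\{\pm\delta_t|_X:t\in T\}$ is a continuous image of a scattered compact space, so it is compact and scattered. It lies in $B^*$, and its support function is the norm. Proposition 4.2(a) gives (H$_1$), and Proposition 2.3 applies. ∎

**THEOREM 4.4.** *Let $X$ be an Asplund space with a norming Markushevich basis, for instance a reflexive space with any equivalent norm. Then $X$ has properties* (L$_1$) *and* (W). *Moreover, let $W\subset X^*$ be nonempty, convex and weak\* compact, and let $f$ be $W$-Lipschitz on $X$. For every $\varepsilon>0$ there is $g\in C^1(X)$ such that*
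$$|g(x)-f(x)|\le\varepsilon,\qquad g'(x)\in W+\varepsilon B^*\qquad(x\in X).$$

*Proof.* Proposition 4.2(b) with $K_0=B^*$ gives (H$_1$). With $K_0=W$ it gives $f\in\mathcal A(W,0)$. Apply Proposition 2.3. ∎

Together, the three theorems give a characterization.

**COROLLARY 4.5.** *Suppose that $X$ has density at most $\aleph_1$, or has a norming Markushevich basis, or is a space $C(T)$ with $T$ compact. The following assertions are equivalent.*

(a) *$X$ is an Asplund space.*

(b) *$X$ has* (L$_C$) *for some $C$.*

(c) *$X$ has* (W).

*When they hold, every real function of class $C^1$ on a closed subspace of $X$ has an extension of class $C^1$ to $X$.*

*Proof.* The space $C(T)$ is an Asplund space if and only if $T$ is scattered [16]. Thus (a) implies (b) and (c) by Theorems 3.6, 4.3 and 4.4.

Under (b), composing a $C^1$ approximation of the norm with a cutoff function gives a $C^1$ bump. Under (c), we obtain one by extending the field on $\{0\}\cup\{x:\|x\|\ge1\}$ with $G=0$, $\varphi(0)=1$ and $\varphi=0$ elsewhere. In both cases $X$ is an Asplund space [3, Chapter II].

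Finally, let $Y$ be a closed subspace and $\varphi\in C^1(Y)$. By the Bartle–Graves theorem, the restriction map $X^*\to Y^*$ has a norm continuous right inverse $R$. Then $(Y,\varphi,R\circ\varphi')$ is a Whitney field, and (W) applies. ∎
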